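\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bP}{{\boldsymbol \Pi}}
\newcommand{\C}{{\mathbb C}}

\begin{document}

\title{Erasing Landmarks --- A Direct Proof that the Analytic Signature
Determines a 2D~Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analytic signature (ANSIG) encodes a bag of unlabeled points in the plane as
an average of exponentials. Rodrigues, Xavier, and Aguiar proved that its values
on the unit-circle determine the points up to order, and deduced a test for
equality of shapes under translation, rotation, and scale. Their proof goes from
the circle to the plane, to power sums, to the coefficients of a polynomial, and
finally to its roots. We replace this chain by one operation, performed on the
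circle itself: we erase all landmarks but one and count the copies that remain.
The erasing operator is classical. Used in this way, it proves the full theorem
from the definition of the derivative, with no appeal to Cauchy's formula, the
identity theorem, Fourier series, or Newton's identities. The proof also covers
arbitrarily short arcs and bags of different sizes. In a separate section, we
show that $K\geq31$ equispaced samples of the normalized ANSIG form a maximal
invariant exactly when there are at most $K+1$ landmarks.
\end{abstract}

\section{Introduction}

This paper is about why a two-dimensional~(2D) shape, given as a list of {\em
unlabeled} landmarks, is determined by its analytic signature~(ANSIG). The
property at stake is {\em maximal invariance}: two lists should receive the same
signature when they describe the same shape, and only then. It is the main
theorem of Rodrigues, Xavier, and Aguiar~\cite{ansig}, and we seek a proof with
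as few ingredients as possible.

\subsection{Earlier proofs}

In~\cite{ansig}, Cauchy's integral formula extends the signature from the
unit-circle to the plane. The derivatives at the origin give the power sums of
the landmarks. Newton's identities convert these, recursively, into the
coefficients of a monic polynomial, whose roots, with multiplicities, are the
landmarks. Crespo and Aguiar~\cite{crespo} read the power sums from the Fourier
coefficients of the signature on the circle, and then also pass through Newton's
identities and the roots of a polynomial.

A shorter proof can be assembled from two textbook theorems. The identity
theorem~\cite{ahlfors} carries an equality of signatures from the circle to the
plane. The linear independence of distinct exponentials then gives the result.
That independence is commonly proved by induction, by a Vandermonde determinant,
by comparing growth at infinity, or by applying a polynomial in $d/d\xi$.

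Related injectivity results are known in machine learning. Amir {\it et
al.}~\cite{amir} treat sums of arbitrary non-polynomial analytic functions, using
universal approximation and subanalytic geometry.

\subsection{Our approach: erasing landmarks on the contour}

The operator $d/d\xi-v$ deletes the landmark $v$ from a signature and rescales
the other terms. A product of such operators leaves a single exponential, whose
coefficient counts the copies of one landmark. This device is not ours. It is the
last of the four arguments just listed, a standard way to separate
eigenvectors~\cite[Sec.~6.2]{hk}. For signatures known on the whole plane, our
proof is that classical argument, and we claim no improvement on it.

The full theorem, however, assumes only the values on a circle. What we add is
the remark that the erasing can be done there, because a derivative can be
computed without leaving the curve. Relative to the textbook route, this removes
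the identity theorem, its only non-elementary ingredient. Relative
to~\cite{ansig,crespo}, it removes the integral or series representation, the
power sums, Newton's identities, and the auxiliary polynomial. The resulting
proof quotes no theorem.

\subsection{Paper organization}

Section~\ref{sec:perm} treats permutations and Section~\ref{sec:geom} adds
translation, rotation, and scale, which completes the proof of the theorem
of~\cite{ansig}. Section~\ref{sec:samples}, on which that proof does not depend,
finds how many samples of the signature are needed. Section~\ref{sec:conc}
contains closing remarks.

\section{Permutation invariance: counting the copies of a landmark}
\label{sec:perm}

We write $j=\sqrt{-1}$ and list the landmarks, repetitions allowed, in a vector
$\bz=[\,z_1\,\cdots\,z_n\,]^T\in\C^n$. Its ANSIG is the function
\begin{equation}
a(\bz,\xi)=\frac1n\sum_{m=1}^n e^{z_m\xi}\,,\qquad \xi\in\C\,.
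\label{eq:ansig}
\end{equation}
Throughout, $E\subseteq\C$ is any nonempty set without isolated points, {\it
e.g.}, the plane, the unit-circle, any other closed contour, or a short arc.

\subsection{Erasing all landmarks but one}

\noindent{\bf Maximal invariance of the ANSIG.} For all $\bz,\bw\in\C^n$,
\begin{equation}
a(\bz,\cdot)=a(\bw,\cdot)\mbox{ on }E
\;\Leftrightarrow\;
\bz=\bP\bw\mbox{ for some permutation matrix }\bP\,.
\label{eq:main}
\end{equation}

The implication ($\Leftarrow$) is a re-ordering of the sum~\eqref{eq:ansig}.

For ($\Rightarrow$), note that if two complex-differentiable functions agree
on~$E$, so do their derivatives, since the difference quotients at a point of $E$
can be taken within~$E$. An equality of exponential sums on $E$ therefore
survives the operator $d/d\xi-v$, which multiplies each term $e^{s\xi}$ by $s-v$.
Fix an entry $u$ of $\bz$ or $\bw$, and let $V$ be the set of all the other
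values that occur in either vector. Apply $d/d\xi-v$ to both signatures, once for
each $v\in V$. Only the copies of $e^{u\xi}$ remain:
\begin{equation}
\frac{N_\bz(u)}{n}\,e^{u\xi}\prod_{v\in V}(u-v)
=\frac{N_\bw(u)}{n}\,e^{u\xi}\prod_{v\in V}(u-v)\,,\qquad \xi\in E\,,
\label{eq:count}
\end{equation}
where $N_\bz(u)$ is the number of entries of $\bz$ equal to~$u$. The exponential
and the product are nonzero, so $N_\bz(u)=N_\bw(u)$. Every value thus occurs
equally often in $\bz$ and in $\bw$, which proves~\eqref{eq:main}.

\medskip
\noindent{\bf Bags of different sizes.} If $\bw$ has $n'$ entries, the only
change in~\eqref{eq:count} is that $n'$ replaces $n$ on the right. Hence two
signatures agree on $E$ if and only if $N_\bz(u)/n=N_\bw(u)/n'$ for all~$u$, the
``if'' part being immediate from~\eqref{eq:ansig}. In particular, repeating every
landmark $p$ times preserves the signature, as shown in~\cite{ansig}.

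\subsection{Illustration}

Take $\bz=[\,1,1,-2\,]^T$, $\bw=[\,-1,-1,2\,]^T$, and $u=1$. Then
$V=\{-2,-1,2\}$ and the product in~\eqref{eq:count} is~$-6$. The three operators
turn $a(\bz,\xi)$ into $-4e^{\xi}$ and $a(\bw,\xi)$ into~$0$, so these two
signatures coincide on no arc.

\section{Including translation, rotation, and scale}
\label{sec:geom}

We use the normalization of~\cite{ansig}. Let $\C^n_\ast$ be the set of vectors
whose entries are not all equal, and let ${\boldsymbol 1}_n$ be the vector of
ones. For $\bz\in\C^n_\ast$, define
\begin{equation}
\overline\bz=\Big(\frac1n\sum_{m=1}^n z_m\Big){\boldsymbol 1}_n\,,\qquad
\nu(\bz)=\sqrt n\,\frac{\bz-\overline\bz}{\|\bz-\overline\bz\|}\,,\qquad
\phi(\bz,\xi)=a(\nu(\bz),\xi)\,,
\end{equation}
where $\|\bz\|^2=\sum_m|z_m|^2$.

\medskip
\noindent{\bf Equality of shapes.} For all $\bz,\bw\in\C^n_\ast$ and each
angle~$\theta$,
\begin{equation}
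\phi(\bz,\xi)=\phi(\bw,e^{j\theta}\xi)\quad\mbox{for all }\xi\in E
\label{eq:sig}
\end{equation}
holds if and only if there are a permutation matrix $\bP$, a translation
$t\in\C$, and a scale $\lambda>0$ with
\begin{equation}
\bz=\lambda e^{j\theta}\bP\bw+t{\boldsymbol 1}_n\,.
\label{eq:orbit}
\end{equation}

Indeed, $\phi(\bw,e^{j\theta}\xi)=a(e^{j\theta}\nu(\bw),\xi)$
by~\eqref{eq:ansig}. So, by~\eqref{eq:main}, condition~\eqref{eq:sig} is
equivalent to
\begin{equation}
\nu(\bz)=e^{j\theta}\bP\,\nu(\bw)\quad\mbox{for some }\bP\,.
\label{eq:nu}
\end{equation}
Both~\eqref{eq:orbit} and~\eqref{eq:nu} say that
$\bz-\overline\bz=\lambda e^{j\theta}\bP(\bw-\overline\bw)$ for some $\bP$ and
some $\lambda>0$. For~\eqref{eq:orbit}, take means to eliminate~$t$.
For~\eqref{eq:nu}, take norms to see that $\lambda$ can only be
$\|\bz-\overline\bz\|/\|\bw-\overline\bw\|$. This proves the equivalence.

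We now have all three maximal invariance statements of~\cite{ansig} for the
ANSIG. The one for permutations is~\eqref{eq:main} with $E=\C$. The one for
permutation, translation, and scale is the equivalence above with $E=\C$ and
$\theta=0$. The test for equality of orbits under the whole group is obtained by
taking $E$ to be the unit-circle and letting $\theta$ vary.

\section{Storing the signature: how many samples are needed}
\label{sec:samples}

In practice one stores only the vector $\phi_K(\bz)$ of the values of
$\phi(\bz,\cdot)$ at the $K^{\rm th}$ roots of unity. Both~\cite{ansig}
and~\cite{crespo} treat this as an approximation. Tijdeman's bound on the zeros
of exponential sums~\cite{tijdeman} implies that a number of samples proportional
to $n$ loses nothing. The exact threshold below appears to be new.

\medskip
\noindent{\bf Maximal invariance of the samples.} Let $K\geq31$ and $n\geq2$.
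Then $\phi_K$ is a maximal invariant on $\C^n_\ast$, with respect to permutation,
translation, and scale, if and only if $n\leq K+1$.

Call a vector {\em normalized} if it has zero mean and norm $\sqrt n$. By the
equivalence of~\eqref{eq:orbit} and~\eqref{eq:nu} for $\theta=0$, we must decide
whether normalized vectors with equal samples always differ by a permutation.

\subsection{Necessity}

This is the usual dimension count. The normalized vectors form a sphere of real
dimension $2n-3$. In a small neighborhood of one with distinct entries, no two
different vectors are permutations of each other, so $\phi_K$ must be injective
there. By Brouwer's invariance of domain~\cite{brouwer}, a nonempty open subset
of ${\mathbb R}^p$ injects continuously into ${\mathbb R}^q$ only if $p\leq q$.
Thus $2n-3\leq2K$, {\it i.e.}, $n\leq K+1$.

\subsection{Sufficiency}

Let $n\leq K+1$ and let $\bz,\bw$ be normalized, with equal samples. As in the
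classical zero estimates~\cite{tijdeman}, we compare early and late Taylor
coefficients in two opposite ways. Put $r=1/(2\sqrt n)$. For a power series
$F=\sum_kF_kx^k$, write $|F|_r=\sum_k|F_k|r^k$. This norm is submultiplicative,
and $2|F|_r\leq|xF'|_r$ whenever $F_0=F_1=0$. Define
\begin{equation}
P_\bz=\prod_{m=1}^n(1-z_mx)\,,\qquad
S_\bz=\sum_{k\geq1}\Big(\sum_{m=1}^nz_m^k\Big)x^k\,,\qquad
\Delta=S_\bz-S_\bw=\sum_{k\geq2}d_kx^k\,.
\end{equation}
Since the mean is zero, $P_\bz-1$ and $S_\bz$ have no terms of degree below~$2$.
Split $\Delta=L+H$, where $L$ collects the terms of degree at most~$n$.

\medskip
\noindent{\bf Early coefficients bound late ones.} As noted in~\cite{crespo},
$|\sum_mz_m^k|\leq\|\bz\|^k=n^{k/2}$ for $k\geq2$, so $|S_\bz|_r\leq\frac12$.
Logarithmic differentiation gives $-xP_\bz'=P_\bz S_\bz$, the series form of
Newton's identities. Therefore $2|P_\bz-1|_r\leq\frac12(1+|P_\bz-1|_r)$, {\it
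i.e.}, $|P_\bz-1|_r\leq\frac13$. The same holds for~$\bw$. With $R=P_\bz-P_\bw$,
subtracting the two identities gives
\begin{equation}
B:=\Delta+xR'=-R\,S_\bz-(P_\bw-1)\,\Delta\,.
\end{equation}
Using $2|R|_r\leq|xR'|_r\leq|B|_r+|\Delta|_r$, we get
$|B|_r\leq\frac14(|B|_r+|\Delta|_r)+\frac13|\Delta|_r$, so
$|B|_r\leq\frac79|\Delta|_r$. Because $xR'$ has degree at most $n$, we have
$|H|_r\leq|B|_r\leq\frac79(|L|_r+|H|_r)$. All these norms are finite, hence
\begin{equation}
|H|_r\leq\tfrac72\,|L|_r\,.
\label{eq:late}
\end{equation}

\noindent{\bf Late coefficients bound early ones.} The function
$n\,a(\bz,\xi)-n\,a(\bw,\xi)=\sum_{i\geq2}d_i\xi^i/i!$ vanishes at the
$K^{\rm th}$ roots of unity. For $2\leq k\leq n$, multiply it by $\xi^{-k}$ and
average over those roots. Since $k-K\leq1$, the result is
$\sum_{l\geq0}d_{k+lK}/(k+lK)!=0$, so
\begin{equation}
|d_k|\,r^k\leq\sum_{M=K,2K,\ldots}\frac{k!\,r^{-M}}{(k+M)!}\;|d_{k+M}|\,r^{k+M}\,.
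\label{eq:alias}
\end{equation}
As $M\geq n-1$ and $M\geq31$, we have $r^{-1}\leq2\sqrt{M+1}\leq M/e$, and thus
$r^{-M}\leq M!$. The fraction in~\eqref{eq:alias} is then at most
$1/\binom{k+M}{k}\leq1/32$. The indices $k+M$ all exceed $n$, and they are
distinct for distinct pairs $(k,M)$. Summing over $k$ gives
\begin{equation}
|L|_r\leq\tfrac1{32}\,|H|_r\,.
\label{eq:early}
\end{equation}

Together, \eqref{eq:late} and~\eqref{eq:early} force $\Delta=0$. The two
signatures are then identical, and~\eqref{eq:main} gives $\bz=\bP\bw$.

\section{Conclusion}
\label{sec:conc}

We proved the maximal invariance of the ANSIG from the single
identity~\eqref{eq:count}, obtained by applying a classical operator on the
contour where the signature is stored. The geometric transformations then cost
one normalization.

We also found the exact number of equispaced samples required. For the value
$K=512$ used in~\cite{ansig}, the stored vector is a maximal invariant for up to
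$513$ landmarks, and for no more. All our statements concern exact data. They do
not quantify how well a shape is determined by noisy samples, which is the
natural next question.

\begin{thebibliography}{9}

\bibitem{ansig}
J.~J. Rodrigues, J.~M.~F. Xavier, and P.~M.~Q. Aguiar, ``ANSIG --- An analytic
signature for arbitrary 2D shapes (or bags of unlabeled points),''
arXiv:1010.4021, 2010.

\bibitem{crespo}
J.~B.~F.~P. Crespo and P.~M.~Q. Aguiar, ``Revisiting complex moments for 2D shape
representation and image normalization,'' arXiv:1010.4203, 2010.

\bibitem{ahlfors}
L.~V. Ahlfors, \emph{Complex Analysis}, 3rd~ed. McGraw-Hill, 1979.

\bibitem{amir}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym, ``Neural injective
functions for multisets, measures and graphs via a finite witness theorem,'' in
\emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2306.06529.

\bibitem{hk}
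K.~Hoffman and R.~Kunze, \emph{Linear Algebra}, 2nd~ed. Prentice-Hall, 1971.

\bibitem{tijdeman}
R.~Tijdeman, ``On the number of zeros of general exponential polynomials,''
\emph{Indagationes Mathematicae}, vol.~33, pp.~1--7, 1971.

\bibitem{brouwer}
L.~E.~J. Brouwer, ``Beweis der Invarianz des $n$-dimensionalen Gebiets,''
\emph{Mathematische Annalen}, vol.~71, pp.~305--313, 1912.

\end{thebibliography}

\end{document}
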